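# Learning Automata with Local Queries: A Threshold at Radius $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Awasthi, Feldman and Kanade, a learner may query only points that are close in Hamming distance to its random examples. Finite automata are the classical success of unrestricted membership queries, but on worst-case distributions over $\{0,1\}^n$ even radius $n^{0.99}$ is known to be useless for them. We ask what radius is needed under the uniform distribution, and show that it is $n^{1/2\pm o(1)}$. Let $s$ be the size of the target, $\epsilon$ the error, and $N=ns/\epsilon$.

(i) Automata with $s$ states are learnable under any given product distribution in time $2^{O(\log^5N)}$, with queries of radius $O(\sqrt n\log^{5/2}N)$.

(ii) Functions whose substrings fall into $s$ equivalence classes, including languages with a syntactic monoid of size $s$, are learnable in polynomial time with radius $O(\sqrt{n\log N})$. If local pseudorandom generators of polynomial stretch exist, radius $o(\sqrt{n\log n})$ is not enough.

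(iii) For any $\gamma>0$, radius $n^{1/2-\gamma}$ is no better than having no queries for learning automata under the uniform distribution. Under locally smooth distributions the same is true of radius $n^{1-\gamma}$.

## 1 Introduction

Angluin (1987) showed that deterministic finite automata are learnable in polynomial time with membership queries. Her algorithm compares two prefixes by appending the same suffix to both. The resulting strings are spliced from unrelated pieces, and usually differ from every training example in a constant fraction of their positions.

**Local Queries**: Awasthi, Feldman and Kanade (2013) proposed to forbid such artificial strings. In their model a query is *$r$-local* if it is within Hamming distance $r$ of a random example. They showed that logarithmic radius suffices to learn sparse polynomials under locally smooth distributions, and decision trees under product distributions. Both classes are built from pieces that effectively involve logarithmically many variables. Automata have no such description.

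**Our Question**: How local can the queries be for learning automata under the uniform distribution? Bary-Weisberg, Daniely and Shalev-Shwartz (2020) proved that radius $n^{0.99}$ does not help when the distribution is arbitrary. Their hard distribution is supported on a code, which keeps different states far apart.

The uniform distribution cannot do this. By concentration of measure, every state of non-negligible probability can be reached from a typical prefix by changing about $\sqrt n$ bits. However, the learner does not know which bits to change, and the answer depends on the automaton it is trying to learn.

**Our Results**: We show that this circularity can be broken. Throughout, $N=ns/\epsilon$. An automaton of *width* $s$ has $s$ states, and its transitions may depend on the position in the input.

**Theorem 1.1.** *Width-$s$ automata are learnable under any given product distribution in time $2^{O(\log^5N)}$, using $O(\sqrt n\log^{5/2}N)$-local queries.*

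The running time here is quasi-polynomial. We obtain polynomial time when size is measured by the number of inequivalent *substrings*, which we call the *index* (Section 2). The index of a regular language is at most the size of its syntactic monoid.

**Theorem 1.2.** *Functions of index at most $s$ are learnable under any given product distribution in time $\mathrm{poly}(N)$, using $O(\sqrt{n\log N})$-local queries.*

This radius is optimal up to a constant factor, under a standard assumption stated in Section 5.

**Theorem 1.3.** *Assume that local pseudorandom generators of polynomial stretch exist. Then no polynomial-time algorithm learns functions of index at most $n^7$ to error $n^{-3}$ under the uniform distribution using $o(\sqrt{n\log n})$-local queries.*

The last result is an unconditional reduction. It concerns both the exponent $1/2$ and the independence of the coordinates.

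**Theorem 1.4.** *Fix $0<\gamma<1/2$ and $\alpha>1$. Suppose automata are learnable in polynomial (respectively, quasi-polynomial) time, either*

*(a) under the uniform distribution with $n^{1/2-\gamma}$-local queries, or*

*(b) under all locally $\alpha$-smooth distributions with $n^{1-\gamma}$-local queries.*

*Then automata are learnable in polynomial (respectively, quasi-polynomial) time from uniform random examples alone.*

Even the quasi-polynomial conclusion would break the candidate weak pseudorandom function of Boneh et al. (2018) that is computed from a secret subset sum modulo $6$.

**Techniques**: Given a set that we can recognize, a sequential coupling moves a random example to a random point of that set by flipping about $\sqrt n$ bits. It is tempting to use this to simulate Angluin's algorithm from left to right. But the learned states are only approximately correct, and comparisons made through them inherit their errors. A constant-factor loss at each of $n$ positions would be fatal.

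We instead learn all intervals of a balanced binary tree, from the leaves up, so that errors are amplified only $\log n$ times. For small index, each step is a $k$-median problem and loses a constant factor.

For a general automaton, an interval can act on the states in $s^s$ ways, and we do not know the state in which it is entered. We treat the interval and its context as two communicating players, and compute an approximate partition of their matrix into monochromatic rectangles. The main work is to do this from noisy entries while increasing the noise only slightly. The rectangles then let us predict the label of *any* substitution into the interval from queries near a single example.

**Related work**: We know of no earlier positive result for automata in this model. With unrestricted queries, Gopalan, Klivans and Meka (2012) learn branching programs layer by layer under product distributions.

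The coupling we use is due to Marton (1986). Algorithmic forms of concentration of measure were developed by Etesami, Mahloujifar and Mahmoody (2020). Our rectangle algorithm builds on the partial identification argument of Wigderson and Yehudayoff (2012), the passage from nearly monochromatic to monochromatic rectangles of Gavinsky and Lovett (2014), and the rank-halving recursion of Nisan and Wigderson (1995). Gheorghiu (2027) also uses predictions along one block of variables as labels for another, with unrestricted queries.

Our lower bounds combine two earlier devices: the coding reduction of Awasthi et al. and the majority gadgets of Bary-Weisberg et al. Hardness of learning automata from uniform examples alone, under the assumption of Theorem 1.3, is due to Daniely and Vardi (2021).

**Organization**: Section 2 gives definitions and the coupling. Section 3 proves Theorem 1.2, which also serves as a warm-up for the proof of Theorem 1.1 in Section 4. Section 5 describes the lower bounds, and Section 6 lists open questions. Deferred proofs are in the appendices.

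## 2 Notation and Preliminaries

**Notation**: Logarithms are base two. We assume $n,s\ge2$, and that $N$ exceeds a large constant, decreasing $\epsilon$ if necessary. For an interval $I\subseteq[n]$ and $y\in\{0,1\}^I$, the string $x_{\bar I}y$ agrees with $y$ on $I$ and with $x$ elsewhere. We call $x_{\bar I}$ the *context*. The *interval tree* has root $[n]$, and each interval of length at least two is split into nearly equal halves. Its height is $\lceil\log n\rceil$.

**Local Membership Queries**: The learner receives independent examples $(x,f(x))$ with $x\sim D$. It may ask for $f$ at any point within distance $r$ of one of them. With probability at least $2/3$ it must output $h$ with $\Pr_D[h\ne f]\le\epsilon$. The hypothesis must be evaluable within the time bound and without queries. Confidence can be amplified by repetition and validation.

**Distributions**: We write $\mu$ for a product distribution known to the learner, with $0<\mu_j=\Pr[x_j=1]<1$, and also for its marginals on intervals. A distribution is *locally $\alpha$-smooth* if the probabilities of neighboring points differ by a factor of at most $\alpha$.

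**Automata**: A width-$s$ automaton reads $x_1,\dots,x_n$ in order. It has a start state in $[s]$, a transition map $[s]\times\{0,1\}\to[s]$ for each position, and a set of accepting states.

Two strings $y,y'\in\{0,1\}^I$ are *equivalent* for $f$ if $f(x_{\bar I}y)=f(x_{\bar I}y')$ in every context. The *index* of $f$ is the largest number of equivalence classes on any interval. A function of index $s$ has width at most $s$, and a function of width $s$ has index at most $s^s$.

**Transport**: The following lemma produces our queries. It is proved in Appendix A.

**Lemma 2.1.** *Let $B\subseteq\{0,1\}^k$ be given by a membership test, and let $0<\zeta<1$. There is a randomized map $T_B$, computable with $\mathrm{poly}(k/\zeta)$ steps and tests, that never changes more than $3\sqrt{k\ln(4/\zeta)}$ bits. For $x\sim\mu$ and every $\psi:\{0,1\}^k\to[0,1]$,*
$$\big|\,\mu(B)\,\mathbb E[\psi(T_B(x))]-\mathbb E_\mu[1_B\psi]\,\big|\le\zeta .$$

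## 3 Learning Functions of Small Index under Product Distributions

In this section we prove Theorem 1.2. For every interval $I$ of the tree, the algorithm builds a map $\pi_I$ from $\{0,1\}^I$ to a set of at most $s$ labels. Set $\zeta=\epsilon/(600n^6s^2)$.

> **Algorithm 1: Learning Functions of Small Index**
>
> 1. At each leaf, let $\pi_I$ be the identity.
> 2. For each $I$ with children $I_1,I_2$, from the bottom up:
>    - (a) Let $a$ range over the nonempty classes of $\pi_{I_1}\times\pi_{I_2}$, and let $a(y)$ be the class of $y$. For an example $x$ and coins $\omega$, define $v_a(x,\omega)=f(x_{\bar I}T_a(x_I))$.
>    - (b) Estimate all the distances $d(a,a')=\Pr[v_a\ne v_{a'}]$ to within $\zeta$, using one common sample.
>    - (c) Approximately solve the $s$-median problem with these estimates and the weights $\mu(a)$. Let $\pi_I(y)$ be the center assigned to $a(y)$.
> 3. At the root, draw a fresh $(x,\omega)$ and output $h(y)=v_{\pi_{[n]}(y)}(x,\omega)$.

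The $s$-median problem asks for at most $s$ centers among the given points that minimize the weighted sum of distances to the nearest center. Our estimates satisfy the triangle inequality, since they come from one sample. The polynomial-time algorithm of Charikar, Guha, Tardos and Shmoys (2002) therefore comes within a factor $7$ of the optimum.

Each $\pi_I$ is a tree of lookup tables, so membership in a class and its weight are easy to compute. The running time is thus polynomial, and Lemma 2.1 gives the claimed radius. With polynomially many examples, all estimates are accurate with probability $0.9$. We assume that they are.

**Measuring the Error**: For a map $\pi$ on $\{0,1\}^I$, let
$$e(\pi)=\Pr[f(x_{\bar I}y)\ne f(x_{\bar I}y')],$$
where $x,y\sim\mu$ are independent and $y'$ is drawn from $\mu$ conditioned on $\pi(y')=\pi(y)$.

**Claim 3.1.** $e(\pi_I)\le30\big(e(\pi_{I_1})+e(\pi_{I_2})\big)+34s^2\zeta$.

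*Proof.* Resampling within a class preserves $\mu$. Resampling the two halves one after the other therefore gives $e(\pi_{I_1}\times\pi_{I_2})\le e(\pi_{I_1})+e(\pi_{I_2})$.

Let $\delta(y)=\Pr_{x,\omega}[f(x_{\bar I}y)\ne v_{a(y)}]$. Apply Lemma 2.1 to each class $a$, with $\psi(u)=\Pr[f(x_{\bar I}y)\ne f(x_{\bar I}u)\mid y\in a]$. Since $x_I$ is independent of the context, summing over $a$ gives
$$\mathbb E[\delta(y)]\le e':=e(\pi_{I_1})+e(\pi_{I_2})+s^2\zeta .$$

In each true equivalence class choose $y^*$ minimizing $\delta$. If $y$ is equivalent to $y^*$, then $d(a(y),a(y^*))\le\delta(y)+\delta(y^*)\le2\delta(y)$. So the centers $a(y^*)$ have cost at most $2e'$. The solution that the algorithm finds has true cost at most $7(2e'+\zeta)+\zeta$. Hence
$$\Pr[f(x_{\bar I}y)\ne v_{\pi_I(y)}]\le15e'+8\zeta. \tag{1}$$
Applying (1) to both $y$ and $y'$ gives $e(\pi_I)\le30e'+16\zeta$, and the claim follows. ∎

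*Proof of Theorem 1.2.* Leaves have error zero. By induction, the bound of Claim 3.1 at height $j$ is at most $(60^j-1)s^2\zeta$. At the root this is at most $60n^6s^2\zeta=\epsilon/10$, and it also bounds (1). The root has an empty context, so (1) is the expected error of $h$. By Markov's inequality, the error is at most $\epsilon$ with probability $0.9$. ∎

## 4 Learning Automata under Product Distributions

We now prove Theorem 1.1. For an integer constant $C$ to be chosen, put
$$\ell=\lceil\log N\rceil,\qquad\beta=2^{-C\ell^4},\qquad\zeta=\beta^{C\ell}.$$

**The Matrix of an Interval**: A *row* is a pair $\rho=(x,\omega)$ consisting of an example and a string of coins. A *column* is a string $y\in\{0,1\}^I$. Rows and columns are drawn independently, with $x,y\sim\mu$. Define $M_I(\rho,y)=f(x_{\bar I}y)$.

Call a Boolean matrix *$s$-simple* if its rows can be split into at most $s$ groups, each of which has at most $s$ distinct columns. The matrix $M_I$ is $s$-simple. To see this, group the rows by the state in which $I$ is entered. Within a group, a column is determined by the state in which $I$ is left.

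The learner does not know the groups. It also cannot query $M_I$, since $y$ is usually far from $x_I$. It will work with an approximation $\tilde M_I$, using the following lemma, which is proved in Appendix B.

**Lemma 4.1.** *There is an absolute constant $c\ge1$ such that the following holds with $Q=\beta^{-c}$, for every fixed $C$ and all large $N$.*

*Let $M$ be $s$-simple, with independent row and column distributions that we can sample. Suppose we can evaluate a Boolean matrix $\tilde M$ with $\Pr[\tilde M\ne M]\le\Phi$, where $\Phi\ge\zeta$ is known. Then, with $\mathrm{poly}(1/\zeta)$ steps, samples and evaluations, we can partition the matrix into at most $Q$ rectangles $A_i\times B_i$ with colors $b_i\in\{0,1\}$. With probability at least $1-\beta$, the coloring differs from $M$ on a set of measure at most $Q\Phi$.*

*Membership of $y$ in $B_i$ is computed in time $\mathrm{poly}(1/\zeta)$ from the entries $\tilde M(\rho,y)$ in the sampled rows $\rho$.*

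**Decoding from One Example**: Suppose we have such a partition for $M_I$. Given an example $x$ and coins, compute a point
$$u_{ij}=u_{ji}=T_{B_i\cap B_j}(x_I)$$
for every pair of rectangles, including $i=j$. Let $J(y)=\{i:y\in B_i\}$.

For a function $g$ on $\{0,1\}^I$, define $\mathrm{Dec}_I(g,y)$ as follows. Look for $i\in J(y)$ such that $g(u_{ij})$ has the same value for all $j\in J(y)$, and return that value. Return $0$ if there is no such $i$. Any two successful indices $i,i'$ return the same value, namely $g(u_{ii'})$.

The decoder reads $g$ only near $x_I$, at points chosen without knowing $y$.

**Lemma 4.2.** *Suppose the coloring differs from $M_I$ on measure at most $e$. For independent $x,y\sim\mu$ and fresh coins:*

1. *The probability that $\mathrm{Dec}_I(f(x_{\bar I}\,\cdot),y)\ne f(x_{\bar I}y)$ is at most $(Q+1)e+Q^2\zeta$.*
2. *For every $\psi:\{0,1\}^I\to[0,1]$, we have $\mathbb E\sum_{i,j\in J(y)}\psi(u_{ij})\le Q^2(\mathbb E_\mu\psi+\zeta)$.*

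*Proof.* The left side of part 2 equals $\sum_{i,j}\mu(B_i\cap B_j)\,\mathbb E\psi(u_{ij})$, so that part follows from Lemma 2.1.

For part 1, let $\rho'$ be a row with context $x_{\bar I}$ whose other components are drawn afresh. Then $\rho'$, $y$ and the family $(u_{ij})$ are independent. Let $i$ index the rectangle containing $(\rho',y)$. The decoder is correct if $M_I(\rho',y)=b_i$ and $M_I(\rho',u_{ij})=b_i$ for all $j\in J(y)$.

The first condition fails with probability at most $e$. For the second, put $\psi_i(u)=\Pr[\rho'\in A_i,\ M_I(\rho',u)\ne b_i]$. By Lemma 2.1, it fails with probability at most
$$\sum_{i,j}\mu(B_i\cap B_j)\,\mathbb E\psi_i(u_{ij})\le\sum_{i,j}\big(\mathbb E_\mu[1_{B_i}\psi_i]+\zeta\big)\le Qe+Q^2\zeta.\qquad∎$$

> **Algorithm 2: Learning Automata**
>
> 1. For each interval $I$ of the tree, from the bottom up:
>    - (a) If $I$ is a leaf, let $\tilde M_I=M_I$. Otherwise, let
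> $$\tilde M_I((x,\omega),y_1y_2)=\mathrm{Dec}_{I_1}\Big(u\mapsto\mathrm{Dec}_{I_2}\big(f(x_{\bar I}u\,\cdot),y_2\big),\;y_1\Big),$$
> where the two decoders use disjoint parts of $\omega$.
>    - (b) If $I$ is not the root, apply Lemma 4.1 to $\tilde M_I$ with $\Phi=Q^{5j}\zeta$, where $j$ is the height of $I$.
> 2. Draw a fresh row $\rho$ and output $h(y)=\tilde M_{[n]}(\rho,y)$.

*Proof of Theorem 1.1.* We show by induction that $\Pr[\tilde M_I\ne M_I]\le Q^{5j}\zeta$ at height $j$, provided that no call to Lemma 4.1 fails. The probability that some call fails is at most $2n\beta$.

The claim is trivial at a leaf. Otherwise, let $\Phi=Q^{5(j-1)}\zeta$. By Lemmas 4.1 and 4.2, each child's decoder errs with probability at most
$$e'=(Q+1)Q\Phi+Q^2\zeta\le3Q^2\Phi .$$

If the outer decoder were given the true function $u\mapsto f(x_{\bar I}uy_2)$, it would err with probability at most $e'$. This is because its context $(x_{\bar I},y_2)$ is distributed according to $\mu$, independently of $x_{I_1}$ and $y_1$.

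Let $\psi(u)$ be the probability that the inner decoder errs at $u$, so that $\mathbb E_\mu\psi\le e'$. The randomness defining $\psi$ is independent of $x_{I_1}$, $y_1$ and the outer coins. By part 2 of Lemma 4.2, the outer decoder reads a wrong value with probability at most $Q^2(e'+\zeta)$. The total error is at most
$$e'+Q^2(e'+\zeta)\le7Q^4\Phi\le Q^5\Phi,$$
which completes the induction.

Choose $C\ge5c+1$. At the root, $M_{[n]}(\rho,y)=f(y)$, so the expected error of $h$ is at most $Q^{5\ell}\zeta\le\beta$. By Markov's inequality, it is at most $\sqrt\beta\le\epsilon$ with probability $1-\sqrt\beta$.

It remains to bound the resources. An entire row of $\tilde M_I$ is determined by at most $Q^4$ labels, which we query and store when the row is drawn. By Lemma 2.1, these queries are within distance
$$3\sqrt{2n\ln(4/\zeta)}=O(\sqrt n\,\ell^{5/2})$$
of the row's example.

Given the stored labels, an entry $\tilde M_I(\rho,y_1y_2)$ depends only on the sets $J(y_1)$ and $J(y_2)$ of the two children. One pass up the tree therefore computes all memberships of a string, in time $\mathrm{poly}(1/\zeta)$ and without queries. This supplies the tests needed by Lemma 2.1, and it also evaluates $h$. The total time is $\mathrm{poly}(1/\zeta)=2^{O(\ell^5)}$. ∎

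## 5 Lower Bounds for Smaller Radius

We hide a function $g$ on a collection of large, well-separated subsets of the cube.

Let $E$ be a binary linear code with message length $k_0$, block length $k_1$ and distance $\Delta$. Split $n=k_1b$ variables into $k_1$ blocks of odd length $b$. Call a block *firm* if its numbers of ones and zeros differ by at least $t$. For a message $m$, let $G_m$ be the set of strings whose blocks are all firm and whose block majorities spell $E(m)$. Let $G=\bigcup_mG_m$, and define
$$f_g(x)=\begin{cases}g(m)&\text{if }x\in G_m,\\0&\text{if }x\notin G.\end{cases}$$

**Lemma 5.1.** *Suppose that $\Delta t>2r$ and $t\le\sqrt b/2$, and that a set $G_m$ nearest to any given point can be found efficiently. Then:*

1. *Uniform examples and $r$-local queries for $f_g$ can be simulated exactly, using one uniform example of $g$ per example.*
2. *The density of $G$ is at least $p=2^{k_0-k_1}(1-t/\sqrt b)^{k_1}$.*
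3. *A hypothesis with error $\epsilon$ for $f_g$ yields a random hypothesis with expected error at most $\epsilon/p$ for $g$.*

The identity code gives Theorem 1.4(a). For the sharp bound we use $\Theta(\log n)$ blocks, each with margin $t=\Theta(\sqrt{n/\log n})$, and a code of distance $\Theta(\log n)$. The function we hide comes from the following assumption, in the form used by Daniely and Vardi (2021).

**Assumption 5.2** (Local generators of polynomial stretch). *For every $a>1$ there are a constant $K$ and a predicate $P:\{0,1\}^K\to\{0,1\}$ with the following property. Let $z\in\{0,1\}^v$ be a uniform secret, and draw $v^a$ independent uniform tuples $(i_1,\dots,i_K)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels $P(z_{i_1},\dots,z_{i_K})$ from uniform bits with advantage more than $1/3$, for all sufficiently large $v$.*

The proofs of Lemma 5.1 and of Theorems 1.3 and 1.4 are in Appendix C.

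## 6 Conclusions and Future Work

Under product distributions, the radius needed to learn automata is the radius at which measure concentrates. For functions of small index we determined it up to a constant factor, conditionally on Assumption 5.2.

Three questions remain. (i) Can general automata be learned in *polynomial* time with radius $n^{1/2+o(1)}$? Our algorithm pays quasi-polynomial factors both in finding rectangles and in climbing the tree. (ii) Is there an agnostic version? We rely on the noise at the leaves being far smaller than $\epsilon$. (iii) Which dependent distributions admit radius near $\sqrt n$? Theorem 1.4(b) indicates that local smoothness is not the right condition.

## A Transport

*Proof of Lemma 2.1.* Put $\lambda=\ln(4/\zeta)$. Whenever the procedure below cannot continue, or changes more than $3\sqrt{k\lambda}$ bits, it returns $x$ instead. So the distance bound always holds. The inequality is trivial if $\mu(B)<\zeta$. Otherwise it suffices to show that $T_B(x)$ is within total variation distance $\zeta$ of $\nu=\mu(\cdot\mid B)$.

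**The ideal coupling**: Draw $\xi_j$ uniformly from $[0,\mu_j)$ if $x_j=1$, and from $[\mu_j,1)$ otherwise. The $\xi_j$ are then independent and uniform on $[0,1)$. For $j=1,\dots,k$, let $p_j=\nu(u_j=1\mid u_{<j})$, and set $u_j=1$ exactly when $\xi_j<p_j$. Then $u\sim\nu$. Given the past, $u_j\ne x_j$ with probability $\Delta_j=|p_j-\mu_j|$.

Let $Z_j=\nu(u_j\mid u_{<j})/\mu(u_j)$, so that $\prod_jZ_j=1/\mu(B)$. Given the past,
$$\mathbb E[Z_j^{-1/2}]=\sqrt{p_j\mu_j}+\sqrt{(1-p_j)(1-\mu_j)}\le\sqrt{1-\Delta_j^2}\le e^{-\Delta_j^2/2}.$$
Therefore $\mathbb E\prod_jZ_j^{-1/2}e^{\Delta_j^2/2}\le1$, and so
$$\mathbb E\exp\Big(\tfrac12\sum_j\Delta_j^2\Big)\le\mu(B)^{-1/2}\le e^{\lambda/2}.$$
Except with probability $\zeta/4$, we thus have $\sum_j\Delta_j^2\le3\lambda$, and hence $\sum_j\Delta_j\le\sqrt{3k\lambda}$. By the Azuma–Hoeffding inequality, the number of changes exceeds $\sum_j\Delta_j+\sqrt{k\lambda}$ with probability at most $e^{-2\lambda}\le\zeta/4$. Outside these two events, at most $3\sqrt{k\lambda}$ bits change.

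**Estimating the probabilities**: We estimate $p_j$ by sampling completions of $u_{<j}$ and keeping those in $B$. Call a prefix *light* if the conditional probability of $B$ given it is below $\zeta^2/4$. The minimal light prefixes define disjoint events. So $u$ has a light prefix with probability at most $\zeta^2/(4\mu(B))\le\zeta/4$.

At any other prefix, $\mathrm{poly}(k/\zeta)$ samples give expected error at most $\zeta/(4k)$, including rounding. Run the real and ideal procedures with the same $\xi_j$. The probability that they first differ after such a prefix is at most $\zeta/4$. The four exceptional events have total probability at most $\zeta$. ∎

## B Learning Automata under Product Distributions

This appendix proves Lemma 4.1. An $s$-simple matrix is a disjoint union of at most $s^2$ monochromatic rectangles, which we call *cells*. In particular, its rank is at most $s^2$. Deleting or repeating rows and columns preserves simplicity. The cells appear only in the analysis.

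We begin with explicit matrices and no noise.

**Lemma B.1.** *Given an $s$-simple matrix with at most $m$ rows and $m$ columns, we can find in time $m^{O(\log s)}$ a monochromatic rectangle containing at least a fraction $\theta=2^{-O(\log^2s)}$ of the entries.*

*Proof.* A *condition* prescribes the values of a column in some of the rows. Let $\kappa=1/(4s^2)$. For every condition on at most $\log s$ rows and every color $b$, form the following sets, skipping empty cases:

- $B_0$, the columns satisfying the condition;
- $A_0$, the rows that differ from $b$ on at most a $\kappa$ fraction of $B_0$;
- $B$, the columns of $B_0$ that differ from $b$ on at most a $2\kappa$ fraction of $A_0$;
- $A$, the rows of $A_0$ that equal $b$ on all of $B$.

Return the largest rectangle $A\times B$. Markov's inequality gives $|B|\ge|B_0|/2$. A cell of color $1-b$ that meets $A_0\times B$ contains at most $2\kappa|A_0|$ rows of $A_0$. Hence $|A|\ge(1-2\kappa s^2)|A_0|=|A_0|/2$. It remains to find a condition for which $A_0$ and $B_0$ are large.

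Consider the largest group of rows, and call its distinct columns *patterns*. Let $w(p)$ be the fraction of columns with pattern $p$. Let $\mathrm{lev}(p)$ be the largest $j$ such that some condition $\Gamma_p$ on at most $j$ rows of the group is satisfied by $p$, and by at most $s2^{-j}$ patterns in all. Then $0\le\mathrm{lev}(p)\le\log s$.

Suppose $p'\ne p$ also satisfies $\Gamma_p$. Extend $\Gamma_p$ by a row in which $p$ and $p'$ differ. One of the two extensions retains at most half of the patterns. By maximality it is not the one satisfied by $p$. Thus $\mathrm{lev}(p')>\mathrm{lev}(p)$.

Now choose $p$ to maximize $w(p)(4s^3)^{\mathrm{lev}(p)}$. Then $w(p)\ge s^{-1}(4s^3)^{-\log s}$. Every other pattern satisfying $\Gamma_p$ has weight at most $w(p)/(4s^3)$, so together they have weight at most $\kappa w(p)$. Take the condition $\Gamma_p$, and let $b$ be the majority value of $p$. Then $B_0$ contains at least a $w(p)$ fraction of the columns. The set $A_0$ contains half of the group, and hence a $1/(2s)$ fraction of all rows. ∎

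A *row test* asks whether a row has a given value in each of at most $s^2+1$ listed columns. A *column test* is defined symmetrically. A *protocol* is a binary tree of such tests with colored leaves. Its leaves partition the matrix into rectangles.

**Lemma B.2.** *Given an $s$-simple $m\times m$ matrix, we can find a protocol computing it with at most $L$ leaves, in time $L\,m^{O(\log s)}$, where $\log L=O(\log^3s+\log s\log\log m)$.*

*Proof.* Let $M'$ be the current submatrix and $d$ its rank. If $d\le1$, its ones form a rectangle, and two tests finish the branch.

Otherwise apply Lemma B.1, and enlarge the result to a maximal monochromatic rectangle $A\times B$ of color $b$. A row of $M'$ belongs to $A$ exactly when it equals $b$ throughout $B$. It suffices to check this on an affine basis of the columns in $B$, which has at most $d+1$ elements. So $A$ is defined by a row test. Likewise, $B$ is defined by a column test.

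By the Frobenius rank inequality,
$$\operatorname{rank}M'[A,\cdot]+\operatorname{rank}M'[\cdot,B]\le d+\operatorname{rank}M'[A,B]\le d+1 .$$
Use the test corresponding to the smaller term on the left, and recurse. On the passing branch, the rank $d'$ satisfies $d'-1\le(d-1)/2$. The failing branch loses at least a $\theta$ fraction of the entries.

Before its last two tests, a path therefore has at most $a=\lceil2\log s\rceil$ passes and at most $2\theta^{-1}\ln m$ failures. It is determined by the positions of its passes. Hence $L\le3(a+2\theta^{-1}\ln m+1)^a$. ∎

One could now apply Lemma B.2 to a sample small enough to be free of noise. That would give error about $\sqrt\Phi$, a loss that we cannot afford at each of $\log n$ levels. Instead we confine the errors of the protocol to thin strips and recurse on the strips.

*Proof of Lemma 4.1.* Let $m=\beta^{-6}$, and let $L$ be the bound of Lemma B.2. For large $N$ we have $L=2^{O(\ell^3)}$, with a constant independent of $C$. Call an entry *noisy* if $\tilde M$ and $M$ differ there.

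We maintain a partition into *open* and *closed* rectangles, starting with one open rectangle. In each of $C\ell$ rounds, every open rectangle $R$ is processed as follows.

**Step 1: Estimate the area.** Estimate the measure of $R$ to within $\Phi$, and call the estimate $\hat a$. If $\hat a<\beta^{-14}\Phi$, close $R$ with any color. Its measure is then at most $2\beta^{-14}\Phi$.

Otherwise put $\eta=2\Phi/\hat a$. The noise has density at most $\eta$ in $R$. Also $\zeta\le\eta\le2\beta^{14}$, and $\eta$ times the measure of $R$ is at most $4\Phi$. In Steps 2 and 3, all measures are conditioned on $R$, from which we sample by rejection.

**Step 2: Fit a protocol.** Draw $m$ independent pairs $(\rho_i,y_i)$ from $R$, and run Lemma B.2 on the matrix $(\tilde M(\rho_i,y_j))_{i,j}$. Repeat with a fresh sample unless it returns, within its time bound, a correct protocol with at most $L$ leaves. An attempt succeeds whenever the sampled matrix has no noisy entry, which has probability at least $1-m^2\eta\ge1/2$. The protocol extends to all of $R$ by evaluating its tests on $\tilde M$.

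We bound its error by sample compression (Littlestone and Warmuth, 1986). A protocol refers to at most $k=L(s^2+1)$ sample indices, and there are $(2m)^{O(k)}$ possible descriptions. Fix one, and condition on the pairs to which it refers. If it disagrees with $\tilde M$ on more than a $\beta^5$ fraction of $R$, then it is correct on all the remaining pairs $(\rho_i,y_i)$ with probability at most
$$(1-\beta^5)^{m-k}\le e^{-1/(2\beta)} .$$
Since $k\log m=2^{O(\ell^3)}$, a union bound shows that the returned protocol has error at most $\beta^5$, except with probability much smaller than $\zeta$.

**Step 3: Remove strips.** Consider a leaf $A\times B$ of color $b$. Call one of its entries *off* if $\tilde M\ne b$ there. The off entries have measure at most $\beta^5$.

Draw $m_1=\beta^{-3}$ rows of $R$. Let $B_1$ be the set of columns of $B$ that are off in some drawn row belonging to $A$. Next draw $m_2=\lceil\beta^5/\eta\rceil$ columns of $R$. Let $A_1$ be the set of rows of $A$ that are off in some drawn column belonging to $B\setminus B_1$.

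Close $(A\setminus A_1)\times(B\setminus B_1)$ with color $b$. The strips $A\times B_1$ and $A_1\times(B\setminus B_1)$ remain open.

*The closed part is accurate.* A row whose off entries in $B\setminus B_1$ have measure $t$ stays outside $A_1$ with probability $(1-t)^{m_2}$. Since $t(1-t)^{m_2}\le1/m_2$, the expected off measure in the closed part is at most $\eta\beta^{-5}$. Summed over the leaves and expressed in the original measure, this is at most $4L\beta^{-5}\Phi\le\beta^{-6}\Phi$.

*The strips are thin.* The expected measure of $B_1$ is at most $m_1\beta^5=\beta^2$.

To bound $A_1$, call a cell of color $1-b$ *tall* if its rows in $A$ have measure at least $\beta^2$. Let $A_0$ be the union of the rows in $A$ of the other cells of that color. Its measure is at most $s^2\beta^2$. Except with probability $s^2e^{-1/\beta}\le\eta$, every tall cell contains a drawn row from $A$. In that case, any column of $B\setminus B_1$ that belongs to a tall cell is noisy in some drawn row. Columns that are noisy in a drawn row have expected measure at most $m_1\eta$.

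Every off entry of $(A\setminus A_0)\times(B\setminus B_1)$ is noisy or lies in a tall cell. These entries thus have expected measure at most $2\eta+m_1\eta\le3m_1\eta$. By a union bound over the $m_2$ drawn columns, the expected measure of $A_1$ is at most
$$s^2\beta^2+3m_1m_2\eta\le(s^2+6)\beta^2 .$$
Over all leaves, the expected fraction of $R$ that remains open is at most $L(s^2+7)\beta^2\le\beta$.

**Summing up**: With $\mathrm{poly}(1/\zeta)$ samples and attempts, each processing call *fails* with probability at most $\zeta$. Here failure means a bad estimate, an inaccurate protocol, or an exhausted sampling budget. In the last case we close the rectangle. We charge the whole measure of a failed rectangle to the error, and ignore its descendants in the analysis. This costs at most $C\ell\zeta$ in expectation.

After $C\ell$ rounds, the remaining open rectangles have expected measure at most $\beta^{C\ell}=\zeta$. We color them arbitrarily.

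The number of rectangles and the number of calls are each at most $(3L)^{C\ell}=\beta^{-O(1)}$, with an exponent independent of $C$. Each successful call contributes expected error at most $2\beta^{-14}\Phi$ against $\tilde M$. Passing from $\tilde M$ to $M$ adds $\Phi$. The expected error is therefore $\beta^{-O(1)}\Phi$, and Markov's inequality gives the stated guarantee for a suitable absolute constant $c$.

The running time is $\mathrm{poly}(1/\zeta)$, because $m^{O(\log s)}=\beta^{-O(\ell)}$. Every column set is defined through entries in sampled rows, as required. ∎

## C Lower Bounds for Smaller Radius

*Proof of Lemma 5.1.* Reversing the majority of a firm block while keeping it firm takes at least $t$ flips. So distinct sets $G_m$ are at distance at least $\Delta t>2r$.

For a message $v$, let $\sigma_v$ complement the blocks in the support of $E(v)$. This map is an isometry of the cube, and it sends $G_m$ to $G_{m\oplus v}$.

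To simulate an example, draw a uniform point $x_0$ and find a nearest set $G_{m_0}$. Take a fresh example $(m,g(m))$, and put $x=\sigma_{m\oplus m_0}(x_0)$. The shift $m\oplus m_0$ is independent of $x_0$, so $x$ is uniform. Moreover, $G_m$ is a nearest set to $x$. If the ball of radius $r$ about $x$ meets any $G_{m'}$, then it also meets $G_m$, which forces $m'=m$. Throughout this ball, therefore, $f_g$ equals $g(m)$ on $G_m$ and $0$ elsewhere. This proves part 1.

A block fails to be firm for at most $t$ values of its weight, and each has probability at most $1/\sqrt b$. By symmetry, firmness is independent of the majority. This proves part 2.

For part 3, sample a uniform $z\in G_0$, by rejection in each block, and output $m\mapsto h(\sigma_m(z))$. For uniform $m$, the point $\sigma_m(z)$ is uniform on $G$. ∎

*Proof of Theorem 1.3.* Suppose a learner of radius $r=o(\sqrt{n\log n})$ runs in time $n^a$. Take $K$ and $P$ from Assumption 5.2 with exponent $2a+1$. Let $q=2^k$ be large, and split a secret of length $Kq$ into parts $z^1,\dots,z^K$ of length $q$. On messages consisting of $K$ indices of $k$ bits each, define
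$$g(i_1,\dots,i_K)=P(z^1_{i_1},\dots,z^K_{i_K}).$$
A random tuple has its $j$th index in the $j$th part, for every $j$, with probability at least $K^{-K}$. Such tuples are uniform examples of $g$. With high probability the generator supplies $\Omega_K(q^{2a+1})$ of them.

Encode each index separately, by a linear code of length $k+\lceil k/K\rceil$ and distance $\Delta=\Omega_K(k)$. The Gilbert–Varshamov construction finds such a code in time $\mathrm{poly}(q)$. Take $b=q+1$ and $t=\lfloor\sqrt b/(4K)\rfloor$. Then $n=\Theta_K(kq)$, so $q\le n\le q^2$, and
$$\Delta t=\Omega_K(k\sqrt q)=\Omega_K(\sqrt{n\log n})>2r .$$
The distance to $G_m$ is a sum over blocks. A nearest set can thus be found by trying the $q$ values of each index separately. Also,
$$p\ge2^{-k-K}\Big(1-\frac1{4K}\Big)^{2Kk}\ge2^{-K}q^{-2}\ge100\,n^{-3}.$$

We next bound the index of $f_g$. An interval cuts at most two blocks and at most two encoded indices. The effect of its contents is determined by:

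- the partial weights of the cut blocks;
- the majorities of the complete blocks within the cut indices;
- one flag, recording whether all complete blocks are firm and all complete indices are codewords;
- the secret bits selected by the complete indices, if the flag is set.

The index is therefore at most $(q+2)^2q^4\,2^{K+1}\le n^7$.

Run the learner through Lemma 5.1. It uses at most $n^a\le q^{2a}$ examples. If the labels come from $g$, then with probability at least $0.6-o(1)$ we obtain a hypothesis with error at most $1/10$ for $g$. If the labels are random, every hypothesis has error $1/2$ on unused examples. Testing on $k$ unused examples distinguishes the two cases with advantage $0.6-o(1)$. This holds for all large $k$, contradicting Assumption 5.2. ∎

*Proof of Theorem 1.4.* Let $g$ be a width-$s$ automaton on $k$ bits, to be learned to error $\epsilon$. In both parts we use $k$ blocks of odd length $b$, so $n=kb$.

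(a) Use the identity code, with $r=\lfloor n^{1/2-\gamma}\rfloor$ and $t=2r+1$. Take the least odd $b\ge(6k^{3/2})^{1/\gamma}$. Then $kt/\sqrt b\le1/2$, so $p\ge1/2$. A nearest set is given by the block majorities. The function $f_g$ has width $O(sb)$, since it suffices to store a state of $g$, the weight of the current block and a rejection flag. Run the assumed learner through Lemma 5.1 with error $\epsilon/20$. This learns $g$ with probability at least $0.6$, which can be amplified.

(b) Draw a uniform $m\in\{0,1\}^k$, and let each bit of block $j$ equal $m_j$ independently with probability $\alpha/(1+\alpha)$. The resulting distribution $D$ is a mixture of locally $\alpha$-smooth product distributions, so it is locally $\alpha$-smooth. Let $f$ apply $g$ to the block majorities. Its width is $O(sb)$.

Put $\kappa=(\alpha-1)/(\alpha+1)$, and take the least odd $b$ exceeding both $(4k/\kappa)^{1/\gamma}$ and $s/\epsilon$. Then $n^{1-\gamma}<\kappa b/4$. By Hoeffding's inequality, every block favors its bit $m_j$ by a margin of at least $\kappa b/2$, except with probability $ke^{-\kappa^2b/8}$. When this happens, $f$ equals $g(m)$ on the entire ball of radius $n^{1-\gamma}$ about the example.

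We therefore generate each example from a pair $(m,g(m))$, and answer all nearby queries with $g(m)$. The learner draws only quasi-polynomially many examples in $b$, so the simulation is correct with probability $1-o(1)$. Run it with error $\epsilon/20$ to obtain $h$. Draw $z$ from the component of $D$ with $m=0$, and output $m\mapsto h(\sigma_m(z))$. The expected error is at most $\epsilon/20+ke^{-\kappa^2b/8}\le\epsilon/10$. Markov's inequality and amplification complete the reduction.

In both parts the parameters grow only polynomially, so polynomial and quasi-polynomial running times are preserved. ∎
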